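\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\title{Sharp bounds for holographic functions and neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cube}{\{0,1\}}
\newcommand{\signs}{\{\pm1\}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
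\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{abstract}
Szegedy proved that three notions of bounded complexity for functions $f:\cube^n\to[0,1]$ are qualitatively equivalent: recoverability from a few sampled coordinates (the holographic property), approximability by a bounded polynomial in a few bounded linear forms, and approximability by a bounded neural network. We improve all three implications and determine the optimal order of two of them. If $k$ samples recover $f$ with accuracy $\varepsilon$, then $f$ is within $4\varepsilon$ of a polynomial representation of complexity $O(2^k)$. This is optimal up to an absolute constant, whereas Szegedy's bound is doubly exponential in $k$ and exponential in $\varepsilon^{-2}$. At fixed accuracy, a polynomial representation of complexity $K$ gives a network of complexity $O(K^2)$ in place of $K^{\Theta(K)}$. A network of complexity $K$ requires $\Theta(K^{4K}\varepsilon^{-2}\log(1/\varepsilon))$ samples in the worst case. We also show that the equivalence survives when all norm conditions are deleted from the polynomial property. The main tool is a spectral projection lemma, which takes the place of hypergraph regularity.
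\end{abstract}

\maketitle

\section{Introduction}

Following Szegedy \cite{Sz}, we use the term \emph{fuzzy Boolean function} for a map
\[
        f:\cube^n\longrightarrow[0,1].
\]
A typical example is the confidence of a classifier on an image. Such a value can often be guessed from a small random sample of the pixels. The main theorem of \cite{Sz} says that the functions with this feature are those close to a bounded polynomial in boundedly many linear forms, and also those close to a bounded neural network. The bounds in that theorem do not involve $n$, but they are very large. This leads to the following question.

\begin{quote}
\itshape
What is the true cost of passing between samples, polynomials and neural networks, and which of the boundedness assumptions are needed?
\end{quote}

Closely related statements appear in property testing. Blais and Yoshida \cite{BY} showed that a property testable from $k$ uniform samples is essentially determined by the densities of the input on $2^{2^{O(k)}}$ parts. Their proof, like Szegedy's, applies weak hypergraph regularity to the tester. Dwork and Tankala \cite{DT} gave a computationally efficient version. They also showed that such a tester can be replaced by one that compares its samples with $2^{O(k)}$ fixed inputs \cite[Theorem~1.5]{DT}. So a singly exponential description was already available in that setting, in the spirit of the greedy decompositions of \cite{FK,TTV}.

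Our aim is to find the exact orders of growth. We show that the cost of passing from samples to polynomials is $2^k$ up to a constant factor, and that the upper bound does not depend on the accuracy at all. We first recall the three definitions from \cite{Sz}.

\begin{definition}[Holographic functions]
A function $f:\cube^n\to[0,1]$ is \emph{$(k,\varepsilon)$-holographic} if one can choose probability measures $\mu_1,\ldots,\mu_k$ on $[n]$ and test functions $f_s:\cube^k\to[0,1]$, $s\in[n]^k$, with
\[
        \Pp\bigl(\abs{f(x)-f_S(x_S)}\leq\varepsilon\bigr)\geq1-\varepsilon
        \qquad\text{for all }x\in\cube^n.
\]
Here $S=(S_1,\ldots,S_k)$ has law $\mu_1\times\cdots\times\mu_k$ and $x_S=(x_{S_1},\ldots,x_{S_k})$.
\end{definition}

By the \emph{norm} of a linear form, an affine form or a polynomial we mean the sum of the absolute values of its coefficients.

\begin{definition}[Polynomial property]\label{def:poly}
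A \emph{polynomial representation of complexity at most $K$} is an expression $p(L_1(x),\ldots,L_m(x))$ in which $m\leq K$, the $L_i$ are linear forms of norm at most $K$, and $p$ is a real polynomial whose degree and norm are at most $K$. A function $f$ has the \emph{$(K,\varepsilon)$-polynomial property} if such an expression is within $\varepsilon$ of $f$ everywhere on $\cube^n$.
\end{definition}

\begin{definition}[Bounded neural-network property]
A \emph{network of complexity at most $K$} is a sequence of at most $K$ neurons, one of which is the output. Each neuron applies its own $K$-Lipschitz activation $\R\to[0,1]$ to an affine form, of norm at most $K$, in the inputs $x_1,\ldots,x_n$ and the values of the earlier neurons. A function $f$ has the \emph{$(K,\varepsilon)$-bounded neural-network property} if the output of such a network is within $\varepsilon$ of $f$ everywhere on $\cube^n$.
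\end{definition}

Szegedy's theorem \cite[Theorem~1.8]{Sz} consists of three implications. The first turns $(k,\varepsilon)$-holography into the $(K_1,3\varepsilon)$-polynomial property, and the second turns the $(K,\varepsilon)$-polynomial property into the $(K_2,\varepsilon)$-bounded neural-network property. His proofs give
\[
        K_1=4^k\,2^{k^2\lceil 8^k\varepsilon^{-2}\rceil},
        \qquad K_2=K^{\Theta(K)}.
\]
The third leads from networks back to holography, with a recursively defined sample bound. Our main result is the following.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C$, and for each $\eta\in(0,1]$ an integer $C_\eta$, such that for all $k,K\in\N$ and $\varepsilon,\delta\in(0,1)$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item every $(k,\varepsilon)$-holographic function has the $(C_\eta2^k,(3+\eta)\varepsilon)$-polynomial property, and also the $(C_\eta k2^k,(1+\eta)\varepsilon)$-polynomial property;
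\item the $(K,\varepsilon)$-polynomial property implies the $(K_2,\varepsilon+\delta)$-bounded neural-network property with $K_2\leq CK(K+\log(1/\delta))$;
\item the $(K,\varepsilon)$-bounded neural-network property implies $(K_3,\varepsilon+\delta)$-holography with $K_3\leq CK^{4K}\delta^{-2}\log(2/\delta)$.
\end{enumerate}
\end{theorem}

The first bound in (a) and the bound in (c) are best possible up to constant factors.

\begin{theorem}[Lower bounds]\label{thm:lower}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item For each $\varepsilon\in(0,1/2)$ there is $c(\varepsilon)>0$ with the following property. For all $k$ and all $\varepsilon'<1/2$, some $(k,\varepsilon)$-holographic function is not within $\varepsilon'$ of any polynomial representation, or any network, of complexity at most $c(\varepsilon)2^k$.
\item For $K\geq128$, some fuzzy Boolean function with an exact polynomial representation of complexity at most $K$ is not within $1/25$ of any network of complexity at most $K/200$.
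\item For all $K$ and $0<\varepsilon\leq1/12$, some function computed exactly by a network of complexity at most $K$ is $(k,\varepsilon)$-holographic only if $k\geq\frac1{48}K^{4K}\varepsilon^{-2}\log\frac1{6\varepsilon}$.
\end{enumerate}
\end{theorem}

Our last result strengthens the equivalence also at the qualitative level. It shows that both norm conditions in Definition~\ref{def:poly} can be deleted.

\begin{theorem}[Unbounded representations]\label{thm:unbounded}
Let $m,d\geq1$ and $\varepsilon,\delta\in(0,1)$. Suppose that $f:\cube^n\to[0,1]$ is uniformly within $\varepsilon$ of $p(L_1(x),\ldots,L_m(x))$, where the $L_i$ are arbitrary real linear forms and $p$ is an arbitrary real polynomial of degree at most $d$. Then $f$ is $(k,\varepsilon+\delta)$-holographic with
\[
        k=O\bigl(m^3d^4\delta^{-2}\log(2/\delta)\bigr).
\]
\end{theorem}

The examples in Section~\ref{sec:examples} prove Theorem~\ref{thm:lower}. The three parts of Theorem~\ref{thm:main} are Propositions~\ref{prop:holo-poly}, \ref{prop:poly-nn} and \ref{prop:nn-holo}, and Theorem~\ref{thm:unbounded} is proved in Section~\ref{sec:unbounded}. Proposition~\ref{prop:holo-nn} adds a direct passage from holography to networks of complexity $O_\eta(k2^k)$.

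Most of the work goes into part (a). A greedy decomposition of the averaged test yields $O(k2^k\varepsilon^{-2})$ linear forms. To remove the dependence on $\varepsilon$ we approximate all level sets of the test at once, with constant error, instead of its mean. To remove the factor $k$ we project the input on the leading eigenvectors of an operator built from derivatives of the test, and we deliberately flip one sampled bit. In part (c) the upper bound saves only a factor of roughly $4^K$ over the recursion in \cite{Sz}, and the point is that it now matches the lower bound.

\begin{remark}
The factor $1+\eta$ in (a) cannot be replaced by a number below $1$. For $\varepsilon\leq1/2$ the function $\frac12+\varepsilon(-1)^{x_1+\cdots+x_n}$ is $(1,\varepsilon)$-holographic, and any approximation with error less than $\varepsilon$ correlates with parity and so has degree at least $n$. Two gaps remain. We do not know whether the factor $k$ in the second bound of (a) is needed, or where between $K$ and $K^2$ the truth in (b) lies.
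\end{remark}

Throughout, $\chi(t)=\min(1,\max(0,t))$. Applying $\chi$ never increases the distance to a point of $[0,1]$. Logarithms are natural, and constants in $O_\eta(\cdot)$ depend only on $\eta$.

\section{Extremal examples}\label{sec:examples}

In the first two examples a few address bits select one of many independent linear forms. Let $b\geq6$, $N=2^b$ and $t\in\N$. There are $b$ address coordinates, whose value on the input $x$ is denoted by $a(x)\in\cube^b$. The other coordinates form the set $D=\signs^{\cube^b}\times[t]$. For $i=(\sigma,j)\in D$ and $a\in\cube^b$ put $r_a(i)=\sigma_a$, and define
\[
        \Theta_a(x)=\frac1{|D|}\sum_{i\in D}r_a(i)x_i,
        \qquad
        \Theta(x)=\Theta_{a(x)}(x)\in[-\tfrac12,\tfrac12].
\]
We use the known fact that independent signs cannot be approximated in $L^1$ by a subspace of small dimension; see Malykhin \cite{Mal} for general results. The case we need is proved along the way.

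\begin{lemma}[Indistinguishable inputs]\label{lem:indist}
Let $\zeta>0$, and let $t$ be sufficiently large in terms of $b$ and $\zeta$. If $G$ is a polynomial representation or a network of complexity at most $N/50$, then there are inputs $x,x'$ with
\[
        \Theta(x)\geq\tfrac1{20},\qquad \Theta(x')\leq-\tfrac1{20},\qquad \abs{G(x)-G(x')}\leq\zeta .
\]
\end{lemma}

\begin{proof}
Put $K=\lfloor N/50\rfloor$. In both cases $G=\Gamma(L_1,\ldots,L_m)$, where $m\leq K$, the linear forms $L_j$ have norm at most $K$, and $\Gamma$ is $\Lambda$-Lipschitz on $[-K,K]^m$ in the maximum norm for some $\Lambda=\Lambda(K)$. For a network, $L_j$ is the part of the $j$th affine form that involves the inputs. Let $U\subseteq\R^D$ be spanned by the coefficient vectors of the $L_j$, restricted to $D$.

We claim that some address $a$ satisfies
\begin{equation}\label{eq:rigid}
        \abs{\{i\in D:r_a(i)u(i)\leq0\}}\geq|D|/8\qquad\text{for all }u\in U.
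\end{equation}
Otherwise choose a violating $u_a\in U$ for each $a$. The vectors $(u_a(i))_a$, $i\in D$, lie in a subspace of $\R^N$ of dimension at most $K$. Their positivity sets therefore have VC-dimension at most $K$. By the Sauer--Shelah lemma there are at most $2^{\mathsf h(1/50)N}$ such sets, where $\mathsf h$ is the binary entropy in bits. By Markov's inequality, for at least half of all $i\in D$ the positivity sets of $(u_a(i))_a$ and $(r_a(i))_a$ differ in at most $N/4$ places. These $i$ account for at least $2^{N-1}$ different vectors $(r_a(i))_a$. Hence
\[
        N-1\leq\bigl(\mathsf h(1/50)+\mathsf h(1/4)\bigr)N<0.96N,
\]
which is false for $N\geq64$. Fix $a$ as in \eqref{eq:rigid}.

Let $\tau=\zeta/(\Lambda K)$, and let $D'\subseteq D$ consist of the coordinates at which every $L_j$ has a coefficient of absolute value at most $\tau$. Then $|D\setminus D'|\leq K^2/\tau$. By \eqref{eq:rigid}, the distance from $r_a$ to $U$ in $\ell^1(D')$ is at least $|D|/8-K^2/\tau$. By duality, this distance is the maximum of $\sum_{i\in D'}r_a(i)h_i$ over the polytope of all $h\in[-1,1]^{D'}$ orthogonal to $U$. The maximum is attained at a vertex, which has at most $K$ coordinates in $(-1,1)$. Round these to a nearest sign, obtaining $h'\in\signs^{D'}$.

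Let $x$ and $x'$ have address $a$, vanish on $D\setminus D'$, and equal $(1+h')/2$ and $(1-h')/2$ on $D'$. Then $\abs{L_j(x)-L_j(x')}\leq K\tau$ for all $j$, so $\abs{G(x)-G(x')}\leq\zeta$. Since $r_a$ has sum zero on $D$, both $\Theta(x)$ and $-\Theta(x')$ are at least $1/16-o(1)$ as $t\to\infty$, uniformly in $G$.
\end{proof}

\begin{example}[Few samples, many linear forms]
Let $f=\chi(\frac12+10\Theta)$ and $s=\lceil200\varepsilon^{-2}\log(2/\varepsilon)\rceil$. Read the address using $b$ point masses, and estimate $\Theta$ from $s$ uniform samples of $D$. Hoeffding's inequality shows that $f$ is $(b+s,\varepsilon)$-holographic. The inputs in Lemma~\ref{lem:indist} have $f(x)=1$ and $f(x')=0$. Taking $b=k-s$ and $\zeta<1-2\varepsilon'$ proves Theorem~\ref{thm:lower}(a) with $c(\varepsilon)=2^{-s}/64$. For $k<s+6$ the assertion is vacuous.
\end{example}

\begin{example}[A polynomial that needs many neurons]
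Let $f=\frac12+\Theta$. This is a polynomial of degree $b+1$ in the $N$ forms $\Theta_a$ and the $b$ forms $2bx_i$, where $i$ runs over the address coordinates. Its norm is at most $\frac12+(1+1/b)^b\leq4$, so the representation has complexity at most $2N$. By Lemma~\ref{lem:indist} with $\zeta=1/100$, every network of complexity at most $N/50$ has error greater than $1/25$. Choosing $K/4<N\leq K/2$ proves Theorem~\ref{thm:lower}(b).
\end{example}

\begin{example}[A network that needs many samples]
Let $z_0=\frac1n\sum_ix_i$ and $z_j=\chi(\frac12+K^2(z_{j-1}-\frac12))$. The value $z_j$ is a $K$-Lipschitz function of $Kz_{j-1}$. So a network of complexity at most $K$ computes
\[
        f=z_K=\chi\bigl(\tfrac12+K^{2K}(z_0-\tfrac12)\bigr).
\]
Put $\theta=2\varepsilon K^{-2K}\leq1/6$, and let the bits of $x$ be independent with common mean $\frac12+\theta$ or $\frac12-\theta$. As $n\to\infty$, $f(x)$ tends in probability to $\frac12\pm2\varepsilon$. For large $n$, comparing a $(k,\varepsilon)$-holographic test with $\frac12$ therefore identifies the mean with error probability at most $3\varepsilon/2$ in each case.

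Given the locations, the test sees at most $k$ distinct bits. The Kullback--Leibler divergence between the two laws of its observation is thus at most $2k\theta\log\frac{1+2\theta}{1-2\theta}\leq12k\theta^2$. The Bretagnolle--Huber inequality \cite[Lemma~2.6]{Ts} says that the two error probabilities add up to at least $\frac12e^{-\mathrm{KL}}$. Hence $12k\theta^2\geq\log\frac1{6\varepsilon}$, which is Theorem~\ref{thm:lower}(c).
\end{example}

\section{From holography to polynomials}\label{sec:holo-poly}

Fix $\eta\in(0,1]$ and a $(k,\varepsilon)$-holographic function $f$. It is convenient to identify an input $x$ with the sign vector $\xi=2x-\1$, and to do the same for the arguments of the test functions. Put
\[
        \lambda=\mu_1+\cdots+\mu_k,\qquad \tau=10^{-6}\eta/k,\qquad
        H=\{i:\lambda(i)>\tau\},\qquad R=[n]\setminus H.
\]
We call the coordinates in $R$ \emph{light}. Note that $|H|\leq k/\tau=O_\eta(k^2)$. Let $q_j=\mu_j(R)$ and $Q=\sum_jq_j\leq k$.

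An \emph{observation} is a point $\omega=((s_1,a_1),\ldots,(s_k,a_k))$ of $\Omega=([n]\times\signs)^k$. The test is the function $T(\omega)=f_s(a)$. We give $\Omega$ the measure $\nu(\omega)=\prod_j\mu_j(s_j)$, which has total mass $2^k$. Inner products and norms of functions on $\Omega$ are those of $L^2(\nu)$. For functions on $[n]$ they are those of $L^2(\lambda)$. For $z\in L^2(\lambda)$ define
\[
        u_z(s,a)=\frac{1+az(s)}2,\qquad v_z(s,a)=\1_R(s)\,\frac{1-az(s)}2,
\]
and
\[
        \Phi_z(\omega)=\prod_{j=1}^ku_z(\omega_j),\qquad
        \Psi_z(\omega)=\frac1Q\sum_{j=1}^kv_z(\omega_j)\prod_{i\neq j}u_z(\omega_i).
\]
We use $\Psi$ only when $Q\geq1$. For a sign vector $\xi$, the function $\Phi_\xi$ is the density of $(S,\xi_S)$ with respect to $\nu$. The function $\Psi_\xi$ is also a probability density. To sample from it, choose $j$ with probability $q_j/Q$, condition $S_j$ to be light, and reverse the $j$th observed sign.

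\begin{lemma}[Overlapping samples]\label{lem:overlap}
Let $\kappa(\xi,\xi')=\Pp(\xi_S=\xi'_S)$. If $\kappa(\xi,\xi')>2\varepsilon$, then $\abs{f(\xi)-f(\xi')}\leq2\varepsilon$. If $\varepsilon\leq\frac12-\frac\eta4$ and $\xi,\xi'$ agree on $H$, then $\abs{f(\xi)-f(\xi')}\leq2\varepsilon(k/\tau+1)$.
\end{lemma}

\begin{proof}
In the first case there is a value of $S$ for which $\xi_S=\xi'_S$ and the test succeeds on both inputs. For the second statement, split $R$ greedily into at most $k/\tau+1$ sets of $\lambda$-measure at most $2\tau$, and pass from $\xi$ to $\xi'$ one set at a time. Consecutive inputs have $\kappa\geq1-2\tau>2\varepsilon$.
\end{proof}

The next lemma says that a test with many light samples tolerates one false answer.

\begin{lemma}[Flipping one sample]\label{lem:flip}
If $\varepsilon\leq1/6$ and $Q\geq10^7$, then for every $\xi$ the event $\mathcal B=\{\abs{T-f(\xi)}>3\varepsilon\}$ has probability at most $0.48$ under $\Psi_\xi$.
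\end{lemma}

\begin{proof}
Obtain $\zeta$ from $\xi$ by reversing each light coordinate independently with probability $1/Q$. The expected number of distinct light locations in $S$ is at most $Q$. So Jensen's inequality gives $\E\kappa(\xi,\zeta)\geq(1-1/Q)^Q\geq0.36$. The events $\zeta_s=\xi_s$ and $\zeta_{s'}=\xi_{s'}$ are independent unless the tuples $s,s'$ share a light location. Therefore
\[
        \operatorname{Var}\kappa(\xi,\zeta)\leq\sum_{i\in R}\lambda(i)^2\leq k\tau\leq10^{-6}.
\]
By Chebyshev's inequality, $\kappa(\xi,\zeta)>1/3$ with probability at least $0.998$, and then $\abs{f(\xi)-f(\zeta)}\leq2\varepsilon$ by Lemma~\ref{lem:overlap}. Applying the holographic property to $\zeta$, we get
\[
        \Pp\bigl((S,\zeta_S)\in\mathcal B\bigr)\leq\varepsilon+0.002<0.17.
\]

Let $\mathcal G$ be the set of observations in the support of $\Psi_\xi$ whose light locations are distinct and at most $1.01Q+1$ in number. On $\mathcal G$ we have $\Psi_\xi=1/Q$, while the density of $(S,\zeta_S)$ is at least $Q^{-1}(1-1/Q)^{1.01Q}\geq0.36/Q$. Thus $\mathcal B\cap\mathcal G$ has probability at most $0.17/0.36<0.473$ under $\Psi_\xi$.

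Now sample from $\Psi_\xi$ and condition on the reversed position. The other locations are independent and have their original laws. A light location is repeated with probability at most $\tau+k\tau$. The number of light locations in the other positions has mean and variance at most $Q$, so it exceeds $1.01Q$ with probability at most $10^4/Q$. The complement of $\mathcal G$ therefore has probability less than $0.002$.
\end{proof}

The following statement replaces the regularity lemma. Its proof is given in Section~\ref{sec:projection}. The second estimate saves a factor $Q$ in the dimension, and this is the reason for flipping a sample.

\begin{theorem}[Projection lemma]\label{thm:projection}
Let $(g_\ell)$ be a family of functions $\Omega\to\cube$ with $\sum_\ell g_\ell\leq M$ pointwise, and let $r\in\N$. There is a subspace $V\subseteq L^2(\lambda)$, containing $\1$ and of dimension at most $r+|H|+1$, whose orthogonal projection $P$ satisfies
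\begin{align*}
        \abs{\ip{g_\ell}{\Phi_\xi-\Phi_{P\xi}}}&\leq7\sqrt{MQ2^k/r},\\
        \abs{\ip{g_\ell}{\Psi_\xi-\Psi_{P\xi}}}&\leq54\sqrt{M2^k/r}\qquad(\text{if }Q\geq1)
\end{align*}
for all $\ell$ and all $\xi\in\signs^n$.
\end{theorem}

We also need to control the coefficients of the projected expressions.

\begin{lemma}[Small coefficients]\label{lem:coeff}
Let $V\subseteq L^2(\lambda)$ contain $\1$ and have orthonormal basis $e_1,\ldots,e_m$ and orthogonal projection $P$. Let $W\geq4k\sqrt m$ and $g:\Omega\to[0,1]$. Let $\Pi=\Phi$, or let $\Pi=\Psi$ and $Q\geq1$. Then the linear forms $Y_\alpha(x)=W\ip{x}{e_\alpha}$ have norm at most $W\sqrt k$, and $\ip g{\Pi_{P\xi}}$ is a polynomial of degree at most $k$ in these forms. Its constant term lies in $[0,1]$, and its nonconstant part has norm at most $8k\sqrt m/W$.
\end{lemma}

\begin{proof}
The bound on $Y_\alpha$ follows from the Cauchy--Schwarz inequality and $\lambda([n])=k$. We have $P\xi=-\1+h$ with $h=\frac2W\sum_\alpha Y_\alpha e_\alpha$. Moreover $u_{-\1+h}=u_{-\1}+ah/2$ and $v_{-\1+h}=v_{-\1}-\1_Rah/2$. Expanding the products gives
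\[
        \ip g{\Pi_{-\1+h}}=\sum_{I\subseteq[k]}\int G_I(s_I)\prod_{j\in I}h(s_j)\,d\mu_I,
        \qquad \mu_I=\prod_{j\in I}\mu_j,
\]
where the $G_I$ do not depend on $h$ and $G_\emptyset=\ip g{\Pi_{-\1}}\in[0,1]$. For $\Phi$ we have $|G_I|\leq1$. For $\Psi$, the $j$th summand contributes at most $1/Q$ to $|G_I|$ if $j\in I$, and at most $q_j/Q$ otherwise. In both cases $|G_I|\leq|I|+1\leq2^{|I|}$.

The numbers $\int G_I\prod_{j\in I}e_{\alpha_j}(s_j)\,d\mu_I$ are the coefficients of $G_I\,d\mu_I/d\lambda^I$ with respect to an orthonormal system in $L^2(\lambda^I)$. Since $\mu_I\leq\lambda^I$ and $\mu_I$ is a probability measure, this function has $L^2$-norm at most $2^{|I|}$. By the inequalities of Bessel and Cauchy--Schwarz, the absolute values of these $m^{|I|}$ numbers have sum at most $(2\sqrt m)^{|I|}$. So the nonconstant part has norm at most $(1+4\sqrt m/W)^k-1\leq8k\sqrt m/W$.
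\end{proof}

We shall apply these results to overlapping level sets of $T$. For $c\in\{1,3\}$ put $w=\eta\varepsilon/2$ and $\gamma=\eta/50$, and define
\begin{equation}\label{eq:windows}
        g_\ell=\1\{\ell w\leq T\leq(\ell+1)w+2c\varepsilon\}\quad(\ell\in\Z),
        \qquad
        \ell^*(\xi)=\left\lfloor\frac{f(\xi)-c\varepsilon}w\right\rfloor .
\end{equation}
Then $\sum_\ell g_\ell\leq M:=14/\eta$, however small $\varepsilon$ is. Call $\ell$ \emph{too high} for $\xi$ if $\ell w>f(\xi)+c\varepsilon$. The interval defining $g_{\ell^*(\xi)}$ contains $[f(\xi)-c\varepsilon,f(\xi)+c\varepsilon]$, and the intervals with too high an index are disjoint from it. So if $\abs{T-f(\xi)}\leq c\varepsilon$ has probability at least $\frac12+\gamma$ under a density $\Pi_\xi$, then
\begin{equation}\label{eq:gap}
        \ip{g_{\ell^*(\xi)}}{\Pi_\xi}\geq\tfrac12+\gamma,
        \qquad
        \ip{g_\ell}{\Pi_\xi}\leq\tfrac12-\gamma\quad\text{if $\ell$ is too high for $\xi$.}
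\end{equation}

\begin{proposition}[Holography implies polynomial structure]\label{prop:holo-poly}
Let $c\in\{1,3\}$. Every $(k,\varepsilon)$-holographic function has the $(K,(c+\eta)\varepsilon)$-polynomial property, where $K=O_\eta(2^k)$ if $c=3$ and $K=O_\eta(k2^k)$ if $c=1$. The polynomial can be taken to have degree $O_\eta(k^4)$ and norm at most $3$.
\end{proposition}

\begin{proof}
If $(c+\eta)\varepsilon\geq\frac12$, use the constant $\frac12$. We may therefore assume that $\varepsilon\leq\frac12-\frac\eta4$, and that $\varepsilon\leq\frac16$ when $c=3$. Let $\Pi=\Psi$ if $c=3$ and $Q\geq10^7$, and let $\Pi=\Phi$ otherwise. By Lemma~\ref{lem:flip}, or by the holographic property itself, \eqref{eq:gap} holds for all $\xi$.

Apply Theorem~\ref{thm:projection} to the family \eqref{eq:windows}, with $r$ so large that the error for $\Pi$ is at most $\gamma/2$. For $c=3$ we can take $r=O_\eta(2^k)$, because either $\Pi=\Psi$ or $Q<10^7$. For $c=1$ we can take $r=O_\eta(k2^k)$. The same bounds hold for $m=\dim V$. Set
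\[
        \rho_\ell=\tfrac14+\tfrac12\ip{g_\ell}{\Pi_{P\xi}}.
\]
On every input, $\rho_\ell\in[0,1]$ for all $\ell$. Also $\rho_{\ell^*(\xi)}\geq\frac12+\frac\gamma4$, and $\rho_\ell\leq\frac12-\frac\gamma4$ whenever $\ell$ is too high.

By Lemma~\ref{lem:overlap} there is an integer $N\geq2$ with $N=O_\eta(k^2)$ and the following property. For each $a\in\cube^H$, the values $\ell^*(\xi)$ with $x_H=a$ lie in a set $J_a$ of $N$ consecutive integers. Let $t=\lceil16\gamma^{-2}\log N\rceil$ and consider the following experiment on an input with $x_H=a$. For each $\ell\in J_a$ toss $t$ independent coins of bias $\rho_\ell$, and accept $\ell$ if more than half show heads. Output $\chi(\ell w)$ for the largest accepted $\ell$, or for $\ell=\min J_a$ if none is accepted.

By Hoeffding's inequality, with probability at least $1-Ne^{-t\gamma^2/8}\geq1-1/N$ the index $\ell^*(\xi)$ is accepted and no index that is too high is accepted. The output is then within $c\varepsilon+w$ of $f(\xi)$. It is always within $c\varepsilon+w+Nw$. Its expectation is therefore within $c\varepsilon+2w=(c+\eta)\varepsilon$ of $f(\xi)$.

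Let $o_a(b)\in[0,1]$ denote the output when the coins show $b$. The expectation equals
\[
        p=\sum_{a\in\cube^H}\ \prod_{i\in H}x_i^{a_i}(1-x_i)^{1-a_i}
        \sum_{b\in\cube^{J_a\times[t]}}o_a(b)\prod_{\ell,j}\rho_\ell^{b_{\ell j}}(1-\rho_\ell)^{1-b_{\ell j}}.
\]
Put $W=8k\sqrt m\,(|H|+Nt)$. Regard $p$ as a polynomial in the $|H|$ forms $Wx_i$, $i\in H$, and the $m$ forms $Y_\alpha$ of Lemma~\ref{lem:coeff}. Its degree is at most $|H|+kNt=O_\eta(k^4)$. In these variables the norms of $x_i$ and $1-x_i$ add up to $1+2/W$. By Lemma~\ref{lem:coeff}, the norms of $\rho_\ell$ and $1-\rho_\ell$ add up to at most $1+8k\sqrt m/W$. The norm is submultiplicative, so $p$ has norm at most
\[
        (1+8k\sqrt m/W)^{|H|+Nt}\leq e.
\]
Finally, each of the $m+|H|$ linear forms has norm at most $W\sqrt k=O_\eta(k^52^{k/2})=O_\eta(2^k)$.
\end{proof}

\section{From polynomials to neural networks}

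A polynomial of degree $K$ in $K$ variables can have exponentially many monomials, so we cannot afford to compute them. Instead we store a table of values in an activation function, using the freedom that the model gives in choosing activations. The shifted grids below go back to Kolmogorov \cite{Ko}, and the encoding of a grid cell by one number is a standard device; see for instance \cite{SYZ}. To respect the Lipschitz bound we do the computation at a very small scale and amplify at the end.

\begin{lemma}[A network for a table]\label{lem:table}
Let $m,K,B\in\N$ with $m\leq K$. Suppose that $g:[0,1]^m\to[0,1]$ satisfies $\abs{g(y)-g(y')}\leq\delta$ whenever $\norm{y-y'}_\infty\leq1/B$. Then $g$ is uniformly within $\delta$ of a network with inputs in $[0,1]^m$ that has $1$-Lipschitz activations, affine forms of norm at most $2K$, and
\[
        O\bigl(m^2+m\log(2B)/\log(2K)\bigr)
\]
neurons.
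\end{lemma}

\begin{proof}
Put $\beta=1/(3m+3)$ and $\theta=\beta(B+1)^{-m}$. Call the intervals $[j-\beta,j]$, $j\in\Z$, \emph{gaps}. Let $\varphi$ be the continuous function that agrees with the floor function outside the gaps and is linear on each gap. Let $\psi(t)=\chi(1-d(t)/\beta)$, where $d(t)$ is the distance from $t$ to the union of the gaps. Both functions are $\beta^{-1}$-Lipschitz. By linear interpolation, choose a $1$-Lipschitz function $\Gamma:\R\to[0,1]$ with
\[
        \Gamma\Bigl(\sum_{i=1}^m(B+1)^{i-1}j_i\Bigr)=g(j/B)\qquad\text{for }j\in\{0,\ldots,B\}^m.
\]

For $i\in[m]$ and $0\leq s\leq m$ let $t_{is}=By_i+s/(m+1)$. The quantities $\theta(B+1)^{i-1}\varphi(t_{is})$ and $\theta\psi(t_{is})$ are $1$-Lipschitz functions of $y_i\in[0,1]$ with values in $[0,1]$, so each costs one neuron. The activation $t\mapsto\theta\Gamma(t/\theta)$ is also $1$-Lipschitz. Two more neurons for each $s$ therefore compute
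\[
        z_s=\chi\Bigl(\theta\,\Gamma\Bigl(\sum_i(B+1)^{i-1}\varphi(t_{is})\Bigr)-\sum_i\theta\psi(t_{is})\Bigr)\in[0,\theta].
\]
If some $t_{is}$ lies in a gap, then $z_s=0$. Otherwise the $\varphi(t_{is})$ are integers in $[0,B]$ within $1$ of $By_i$, and the value of $\Gamma$ is within $\delta$ of $g(y)$. Thus $z_s\leq\theta(g(y)+\delta)$ for every $s$.

Modulo $1$, the set $\{\psi>0\}$ is an open interval of length $1/(m+1)$. So for each $i$ there is at most one $s$ with $\psi(t_{is})>0$. Hence for some $s$ all the $\psi(t_{is})$ vanish, and then $z_s\geq\theta(g(y)-\delta)$. It follows that $\theta^{-1}\max_sz_s$ is within $\delta$ of $g(y)$.

The maximum costs $2m$ neurons, since $\max(a,b)=\chi(a+\chi(b-a))$ on $[0,1]^2$. Multiplication by $\theta^{-1}$ is done by a chain of $\lceil\log(1/\theta)/\log(2K)\rceil$ neurons with activation $\chi$ and weights in $[1,2K]$.
\end{proof}

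\begin{proposition}[Polynomial structure implies neural representation]\label{prop:poly-nn}
The $(K,\varepsilon)$-polynomial property implies the $(K',\varepsilon+\delta)$-bounded neural-network property with $K'=O(K^2+K\log(1/\delta))$.
\end{proposition}

\begin{proof}
Let $p(L_1,\ldots,L_m)$ be the given representation. Use $m$ neurons to compute $y_i=(L_i(x)+K)/(2K)\in[0,1]$, and put
\[
        g(y)=\chi\bigl(p(2Ky_1-K,\ldots,2Ky_m-K)\bigr).
\]
Then $\abs{f(x)-g(y)}\leq\varepsilon$. On $[-K,K]^m$ the gradient of a monomial of degree at most $K$ has $\ell^1$-norm at most $K^K$. So $g$ is $2K^{K+2}$-Lipschitz in the maximum norm. Apply Lemma~\ref{lem:table} with $B=\lceil2K^{K+2}/\delta\rceil$, for which $\log(2B)/\log(2K)=O(K+\log(1/\delta))$.
\end{proof}

\begin{remark}\label{rem:exact}
If no additional error is allowed, complexity $O(4^K)$ suffices. As in \cite[Lemma~4.1]{Sz}, the identity $uv=2(\frac{u+v}2)^2-\frac12u^2-\frac12v^2$ multiplies two values in $[0,1]$ with four neurons. Each of the at most $4^K$ monomials in $y$ needs at most one new multiplication. The polynomial $\widetilde p(y)=p(2Ky-K\1)$ has norm at most $K(3K)^K\leq2^j$ for some $j=O(K\log(2K))$. One neuron computes $\chi(2^{-j}\widetilde p)$, and $j$ applications of $t\mapsto\chi(2t)$ give $\chi(\widetilde p)$.
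\end{remark}

Composing Propositions~\ref{prop:holo-poly} and \ref{prop:poly-nn} squares the bound $2^k$. This can be avoided by applying the greedy method of \cite{FK,TTV} to the level sets \eqref{eq:windows}. By Theorem~\ref{thm:lower}(a), the result is optimal up to a factor $O_\eta(k)$.

\begin{proposition}[Holography implies neural representation]\label{prop:holo-nn}
Every $(k,\varepsilon)$-holographic function has the $(K,(1+\eta)\varepsilon)$-bounded neural-network property with $K=O_\eta(k2^k)$.
\end{proposition}

\begin{proof}
We use the notation of Section~\ref{sec:holo-poly} with $c=1$. As before we may assume that \eqref{eq:gap} holds with $\Pi=\Phi$. For sign vectors we have $\norm{\Phi_\zeta}=1$ and
\[
        \ip{\Phi_\zeta}{\Phi_\xi}=\kappa(\zeta,\xi)=\prod_{j=1}^k\mu_j(\{i:\zeta_i=\xi_i\}).
\]
For each $\ell$ start with the residual $g_\ell$. While the residual has inner product larger than $\gamma/2$ in absolute value with some $\Phi_\zeta$, subtract $\pm\frac\gamma2\Phi_\zeta$ with the matching sign. This lowers the squared $L^2$-norm by at least $\gamma^2/4$. As $\sum_\ell\norm{g_\ell}^2\leq M2^k$, there are $O_\eta(2^k)$ steps in total. We obtain sums $\pi_\ell(\xi)=\sum\pm\frac\gamma2\kappa(\zeta,\xi)$ that are within $\gamma/2$ of $\ip{g_\ell}{\Phi_\xi}$ for all $\xi$.

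Each $\kappa(\zeta,\cdot)$ is a product of $k$ affine forms in $x$ with norm at most $2$ and values in $[0,1]$. By the multiplication identity in Remark~\ref{rem:exact}, it costs $O(k)$ neurons. Let the network output
\[
        \max_\ell\ \chi\Bigl(\chi(\ell w)-\chi\bigl(1-\tfrac2\gamma(\pi_\ell-\tfrac12)\bigr)\Bigr),
\]
where $\ell$ runs over the indices for which at least one step was made. By \eqref{eq:gap}, the index $\ell^*(\xi)$ is among them and contributes $\chi(\ell^*(\xi)w)$. Indices that are too high contribute $0$, and any other index contributes at most $f(\xi)+\varepsilon$. The error is thus at most $\varepsilon+w$. There are $O_\eta(k2^k)$ neurons, and all affine forms have norm $O_\eta(2^k)$.
\end{proof}

\section{From neural networks to holography}

We estimate the contribution of the inputs to each neuron once, and run the network on these estimates. Early neurons receive more samples, because their errors are amplified more. The two standard facts below are used again in Section~\ref{sec:unbounded}.

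\begin{lemma}[Means and medians]\label{lem:sampling}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item A linear form of norm $A$ on $\cube^n$ can be estimated from $r$ independent samples with mean absolute error at most $A/\sqrt r$.
\item Let $f$ be a fuzzy Boolean function with $\norm{f-F}_\infty\leq\varepsilon$. Suppose that a real-valued test using $k$ independent samples estimates $F(x)$ with mean absolute error at most $\delta/4$ for every $x$. Then $f$ is $(k',\varepsilon+\delta)$-holographic with $k'=O(k\log(2/\delta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let the form be $\sum_iw_ix_i$ and assume $A>0$. Sample $i$ with probability $|w_i|/A$ and average the values $A\operatorname{sgn}(w_i)x_i$. The estimate is unbiased and has variance at most $A^2/r$.

For (ii), the test errs by more than $\delta$ with probability at most $1/4$. By Hoeffding's inequality, the median of an odd number $t\geq8\log(1/\delta)$ of independent copies does so with probability at most $\delta$. Apply $\chi$ to this median.
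\end{proof}

\begin{proposition}[Neural representation implies holography]\label{prop:nn-holo}
The $(K,\varepsilon)$-bounded neural-network property implies $(k,\varepsilon+\delta)$-holography with $k=O(K^{4K}\delta^{-2}\log(2/\delta))$.
\end{proposition}

\begin{proof}
Write the value of the $j$th neuron as $z_j=\sigma_j(c_j+A_j(x)+\sum_{i<j}w_{ji}z_i)$, where $A_j$ is a linear form. Estimate $A_j$ from
\[
        r_j=\bigl\lceil16\cdot4^jK^{4(K-j+1)}\delta^{-2}\bigr\rceil
\]
samples, and run the network with the estimates in place of the $A_j$. Let $E_j$ be the mean absolute error at the $j$th neuron. Lemma~\ref{lem:sampling}(i) gives $E_j\leq K^2/\sqrt{r_j}+K^2\max_{i<j}E_i$, where an empty maximum is $0$. By induction, for every $j$,
\[
        E_j\leq\sum_{i\leq j}\frac{K^{2(j-i+1)}}{\sqrt{r_i}}\leq\frac\delta4\sum_{i\geq1}2^{-i}=\frac\delta4.
\]
For $K\geq2$ the numbers $4^jK^{4(K-j+1)}$ decrease by a factor of at least $4$ at each step, and for $K=1$ there is only one of them. Hence $\sum_jr_j=O(K^{4K}\delta^{-2})$. Now apply Lemma~\ref{lem:sampling}(ii).
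\end{proof}

\section{The projection in detail}\label{sec:projection}

We return to the notation of Section~\ref{sec:holo-poly}. Projecting on the leading eigenvectors of an averaged outer product of gradients is the idea of the active subspace method \cite{CDW}, where it gives mean-square estimates. Here we need a uniform estimate, and $P\xi$ need not lie in $[-1,1]^n$. Both points are handled by the following bounds, which hold on a Euclidean ball.

\begin{lemma}[Decay inside the ball]\label{lem:decay}
Suppose that $z^2=1$ on $H$ and that $B=\frac12(k-\norm z^2)\geq0$. Then $\norm{\Phi_z}\leq e^{-B/4}$. If $Q\geq1$, then also $\norm{\Psi_z}\leq7Q^{-1/2}e^{-B/4}$.
\end{lemma}

\begin{proof}
Put $b_j=\frac12\int(1-z^2)\,d\mu_j$ and $y_j=1-b_j\geq\frac12$. Individual $b_j$ may be negative, but $\sum_jb_j=B$. In the $j$th factor of $(\Omega,\nu)$ we have
\[
        \norm{u_z}^2=y_j,\qquad\ip{u_z}{v_z}=b_j,\qquad\norm{v_z}^2=q_j-b_j.
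\]
Let $\Lambda=-\sum_j\log y_j$, so that $\Lambda\geq B$. Then $\norm{\Phi_z}^2=e^{-\Lambda}$, which gives the first bound. With $\beta=\sum_jb_j/y_j$, we also get
\[
        \norm{\Psi_z}^2=\frac{e^{-\Lambda}}{Q^2}\Bigl(\sum_j\frac{q_j-b_j}{y_j}+\sum_{i\neq j}\frac{b_ib_j}{y_iy_j}\Bigr)
        \leq\frac{e^{-\Lambda}}{Q^2}(2Q-\beta+\beta^2).
\]
For $y\geq\frac12$,
\[
        y-1-\log y=\int_1^y\frac{t-1}t\,dt\geq\frac{(y-1)^2}{2\max(1,y)}\geq\frac{(y-1)^2}{4y}.
\]
Since $\beta=B+\sum_j(y_j-1)^2/y_j$, it follows that $0\leq\beta\leq B+4(\Lambda-B)\leq4\Lambda$. Therefore
\[
        \norm{\Psi_z}^2\leq Q^{-1}(2+16\Lambda^2)e^{-\Lambda}\leq49Q^{-1}e^{-\Lambda/2}\leq49Q^{-1}e^{-B/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:projection}]
Let $\mathcal H\subseteq L^2(\lambda)$ consist of the functions vanishing on $H$. Write $\omega^{j,s,a}$ for the observation $\omega$ with its $j$th entry replaced by $(s,a)$. Define $A_{\ell j}:\mathcal H\to L^2(\nu)$ by
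\[
        (A_{\ell j}h)(\omega)=\sum_{s\in R}\mu_j(s)h(s)\,\frac{g_\ell(\omega^{j,s,1})-g_\ell(\omega^{j,s,-1})}2.
\]
This function does not depend on $\omega_j$. Put $A_\ell=\sum_jA_{\ell j}$ and $\widetilde A_\ell=\sum_j(1+q_j)A_{\ell j}$.

Every vector $(g_\ell(\omega))_\ell$ has Euclidean length at most $\sqrt M$. By the triangle inequality, $\sum_\ell(A_\ell\1_{\{s\}})(\omega)^2\leq M\lambda(s)^2$ for all $s\in R$ and all $\omega$. The functions $\1_{\{s\}}/\sqrt{\lambda(s)}$ with $s\in R$ and $\lambda(s)>0$ form an orthonormal basis of $\mathcal H$. So the Hilbert--Schmidt norms satisfy
\[
        \sum_\ell\norm{A_\ell}_{\mathrm{HS}}^2\leq\nu(\Omega)\sum_{s\in R}M\lambda(s)=MQ2^k.
\]
In the same way $\sum_\ell\lVert\widetilde A_\ell\rVert_{\mathrm{HS}}^2\leq4MQ2^k$. The positive semidefinite operator $\sum_\ell(A_\ell^*A_\ell+\widetilde A_\ell^*\widetilde A_\ell)$ on $\mathcal H$ thus has trace at most $5MQ2^k$. Let $V$ be spanned by its $r$ leading eigenvectors (all of them if $\dim\mathcal H<r$), the functions $\1_{\{i\}}$ with $i\in H$, and $\1$. Every $h\perp V$ lies in $\mathcal H$ and satisfies
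\begin{equation}\label{eq:spectral}
        \norm{A_\ell h}\leq\sigma\norm h,\qquad\lVert\widetilde A_\ell h\rVert\leq\sigma\norm h,
        \qquad\text{where }\sigma=\sqrt{5MQ2^k/r}.
\end{equation}

Fix $\xi$, put $h=\xi-P\xi$, and let $z=\xi-th$ for $0\leq t\leq1$. Then $z=\xi$ on $H$. Since $\norm\xi^2=k$ and $\ip\xi h=\norm h^2$,
\[
        k-\norm z^2=(2t-t^2)\norm h^2\geq t\norm h^2.
\]
So Lemma~\ref{lem:decay} applies with $B\geq t\norm h^2/2$.

We have $\frac d{dt}u_z=-ah/2$ and $\frac d{dt}v_z=ah/2$. In the $j$th factor, $u_z$ has integral $1$ and $v_z$ has integral $q_j$. The product rule therefore gives
\[
        \frac d{dt}\ip{g_\ell}{\Phi_z}=-\ip{A_\ell h}{\Phi_z}.
\]
For $\Phi_z^{(j)}(\omega)=v_z(\omega_j)\prod_{i\neq j}u_z(\omega_i)$ it gives
\[
        \frac d{dt}\ip{g_\ell}{\Phi^{(j)}_z}
        =\ip{A_{\ell j}h}{\Phi_z}-\sum_{i\neq j}\ip{A_{\ell i}h}{\Phi_z^{(j)}}
        =(1+q_j)\ip{A_{\ell j}h}{\Phi_z}-\ip{A_\ell h}{\Phi_z^{(j)}}.
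\]
Summing over $j$ and dividing by $Q$, we obtain
\[
        \frac d{dt}\ip{g_\ell}{\Psi_z}=\frac1Q\ip{\widetilde A_\ell h}{\Phi_z}-\ip{A_\ell h}{\Psi_z}.
\]
By \eqref{eq:spectral} and Lemma~\ref{lem:decay}, the derivative for $\Phi$ is at most $\sigma\norm he^{-t\norm h^2/8}$ in absolute value. For $Q\geq1$, the derivative for $\Psi$ is at most $8Q^{-1/2}$ times this bound. For $h\neq0$,
\[
        \int_0^1\norm he^{-t\norm h^2/8}\,dt\leq\min\bigl(\norm h,8/\norm h\bigr)\leq3.
\]
The two errors are thus at most $3\sigma$ and $24\sigma/\sqrt Q$, which proves the theorem.
\end{proof}

\section{Equivalence of bounded and unbounded polynomial representations}\label{sec:unbounded}

In Theorem~\ref{thm:unbounded}, the only size information is that $p(L_1,\ldots,L_m)$ is bounded at Boolean points. It can be arbitrarily large elsewhere in $[0,1]^n$. We show that this cannot happen once a bounded set of coordinates is kept Boolean. The separation of these coordinates is reminiscent of the critical index of a threshold function \cite{Se}.

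Markov's inequality says that a univariate polynomial $\phi$ of degree at most $d$ satisfies $\max_{[0,1]}|\phi'|\leq2d^2\max_{[0,1]}|\phi|$. It has the following known consequence (compare \cite{FHKL}): if $g$ has degree at most $d$, then
\begin{equation}\label{eq:markov}
        \norm{\nabla g(x)}_1\leq4d^2\max_{[0,1]^n}|g|\qquad\text{for all }x\in[0,1]^n.
\end{equation}
Indeed, let $v\in\cube^n$ indicate the positive entries of $\nabla g(x)$. The left side is the difference of the derivatives of $g$ along the segments from $x$ to $v$ and from $x$ to $\1-v$.

Write $L=(L_1,\ldots,L_m)$. For a polynomial $q$ on $\R^m$ put $\norm q_L=\max_{x\in\cube^n}\abs{q(Lx)}$.

\begin{lemma}[Boundedness on faces]\label{lem:faces}
There is $H\subseteq[n]$ with $|H|\leq128m^3d^3$ such that $\abs{q(Lx)}\leq2\norm q_L$ for every polynomial $q$ of degree at most $d$ and every $x\in\cube^H\times[0,1]^{[n]\setminus H}$.
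\end{lemma}

\begin{proof}
Let $w_1,\ldots,w_n\in\R^m$ be the columns of $L$, and let $\partial_i$ be differentiation along $w_i$. Choose disjoint blocks of indices one after another. Each block indexes a basis, of maximal volume, chosen from the columns not yet used and spanning the same space as they do. The block is empty if this space is zero. Blocks have at most $m$ elements. By Cramer's rule, every column left after a block is chosen is a combination of the columns of that block with coefficients in $[-1,1]$.

Put $\beta=1/(8m^2)$ and $r=64m^2d^2$, and let $H_s$ be the union of the first $sr$ blocks. We prove by induction on $\ell\leq d$ that
\begin{equation}\label{eq:induction}
        \norm{\partial_iq}_L\leq\beta\norm q_L\qquad\text{if }\deg q\leq\ell\text{ and }i\notin H_{2\ell}.
\end{equation}
This is trivial for $\ell=0$. Assume it for some $\ell<d$, and let $\deg q\leq\ell+1$. For Boolean $x$, let $\Delta_j(x)$ be the change in $q(Lx)$ when the $j$th bit is reversed. Applying \eqref{eq:markov} to the multilinear extension of $q(Lx)$ from $\cube^n$ gives $\sum_j\abs{\Delta_j(x)}\leq4d^2\norm q_L$.

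Let $j\notin H_{2\ell}$. The induction hypothesis gives $\lVert\partial_j^aq\rVert_L\leq\beta^{a-1}\norm{\partial_jq}_L$ for $a\geq1$. By Taylor's formula and $\sum_{a\geq2}1/a!<1$,
\begin{equation}\label{eq:taylor}
        \abs{\partial_jq(Lx)}\leq\abs{\Delta_j(x)}+\beta\norm{\partial_jq}_L.
\end{equation}
Write $M_s=\max_{i\notin H_s}\norm{\partial_iq}_L$, with an empty maximum equal to $0$. From \eqref{eq:taylor} we get $M_{2\ell}\leq2\norm q_L/(1-\beta)\leq3\norm q_L$. Now let $s\geq2\ell$ and $i\notin H_{s+1}$. Expand $w_i$ in each of the $r$ blocks of $H_{s+1}\setminus H_s$, average, and use \eqref{eq:taylor}:
\[
        \abs{\partial_iq(Lx)}\leq\frac1r\sum_{j\in H_{s+1}\setminus H_s}\abs{\partial_jq(Lx)}
        \leq\frac{4d^2}r\norm q_L+m\beta M_s.
\]
Thus $M_{s+1}\leq\frac\beta2\norm q_L+m\beta M_s$. Two applications give $M_{2\ell+1}\leq4m\beta\norm q_L$ and
\[
        M_{2\ell+2}\leq\bigl(\tfrac\beta2+4m^2\beta^2\bigr)\norm q_L=\beta\norm q_L.
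\]
This proves \eqref{eq:induction}.

Take $H=H_{2d}$, and let $x$ be as in the statement. The points of $[0,1]^n$ that agree with $x$ on $H$ and have the same image under $L$ form a polytope. A vertex of it has at most $m$ fractional coordinates. Hence $Lx=Lx'+\sum_{i\in I}t_iw_i$, where $x'$ is Boolean, $I\cap H=\emptyset$, $|I|\leq m$ and $|t_i|\leq1$. Taylor's formula at $Lx'$ and \eqref{eq:induction} give $\abs{q(Lx)}\leq e^{m\beta}\norm q_L\leq2\norm q_L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
Let $H$ be as in Lemma~\ref{lem:faces}, let $R=[n]\setminus H$, and put $F(x)=p(Lx)$. Since $\norm p_L\leq2$, we have $|F|\leq4$ on every face $\{a\}\times[0,1]^R$ with $a\in\cube^H$. By \eqref{eq:markov}, the gradient of $F$ along such a face has $\ell^1$-norm at most $16d^2$. This gradient lies in the space $U\subseteq\ell^1(R)$ spanned by the coefficient vectors of $L_1,\ldots,L_m$, restricted to $R$.

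By Auerbach's lemma, $U$ has a basis $(u_\alpha)$ with $\norm{u_\alpha}_1=1$ in which each $u\in U$ has all coordinates bounded by $\norm u_1$ in absolute value. There are at most $m$ basis vectors, and we regard them as linear forms in $x_R$. Integrating the gradient along a segment shows that, for $x,x'$ in the same face,
\[
        \abs{F(x)-F(x')}\leq16d^2\sum_\alpha\abs{u_\alpha(x)-u_\alpha(x')}.
\]

The test reads $x_H$ using $|H|$ point masses. By Lemma~\ref{lem:sampling}(i), it obtains an estimate $\widehat u_\alpha$ of each $u_\alpha(x)$ from $s=\lceil(128md^2/\delta)^2\rceil$ samples. By a fixed rule it selects a point $x'$ of the face $\{x_H\}\times[0,1]^R$ minimizing $\sum_\alpha\abs{u_\alpha(x')-\widehat u_\alpha}$, and it outputs $F(x')$. Since $x$ itself belongs to this face,
\[
        \E\abs{F(x)-F(x')}\leq32d^2\sum_\alpha\E\abs{u_\alpha(x)-\widehat u_\alpha}\leq\frac{32md^2}{\sqrt s}\leq\frac\delta4.
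\]
The test uses at most $|H|+ms=O(m^3d^4\delta^{-2})$ samples. Lemma~\ref{lem:sampling}(ii) completes the proof.
\end{proof}

Together with Theorem~\ref{thm:main}(a), this converts any representation of bounded degree in boundedly many linear forms into one with bounded norms. The polynomial property without norm conditions is therefore a fourth property equivalent to the three in \cite{Sz}.

\end{document}
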